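\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\Lf}{L_{\mathrm{fair}}}
\newcommand{\Uf}{U_{\mathrm{fair}}}
\newcommand{\Ef}{\mathcal E_{\mathrm{fair}}}
\newcommand{\Rt}{R_{\mathrm{tie}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tp}{top}

\title{\bf Surrogate Losses for Multiclass Fairness-Aware Classification:
Fisher Consistency and Calibration Beyond Well-Posedness}
\author{Claude}
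\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair classifiers are often trained by adding a surrogate for group disparity to a surrogate for classification error. Song, Yang, Chang, Lu and Liu recently characterized the Fisher consistency of such objectives for two classes and two groups, assuming differentiable losses and a conditional risk that is strictly convex and bounded below. This paper gives necessary and sufficient conditions for any number of classes and groups and any linear fairness criterion. For convex conditional risks, with no smoothness or symmetry, consistency is determined by one check per class and by directional derivatives at the scores where two classes tie for first place. For smooth losses that may be nonconvex and unbounded below, a single derivative identity at ties characterizes consistency under sufficiently strong symmetric score penalties. The ties also determine the best calibration constant up to a factor of $K-1$, where $K$ is the number of classes. When the derivative identity holds at all ties, this factor disappears and there is no restriction on the fairness multipliers. As applications, we show that two standard loss pairs are inconsistent at every scale once $K\ge3$, and we obtain a kernel method that is consistent for every value of the multipliers.
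\end{abstract}

\section{Introduction}

Classifiers that grade loan applicants, triage patients or screen job candidates are often required to treat demographic groups comparably. The usual requirements, \emph{Demographic Parity (DP)} \citep{dwork}, \emph{Equal Opportunity (EO)} and equalized odds \citep{hardt}, are linear in the decision probabilities. They can therefore be attached to the classification risk with multipliers \citep{menon,denis}. The resulting risk is discontinuous in the scores, so training replaces it by a surrogate.

There are two common ways to do this. One rewrites the whole objective as a cost-sensitive problem and applies a learner for that problem \citep{agarwal,zhang}. The other relaxes the accuracy and fairness terms separately, for instance by pairing the logistic loss with a covariance penalty \citep{zafar}. Separate relaxations are convenient, but some of them degenerate for flexible models \citep{bendekgey}.

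\citet{song} introduced \emph{Fairness-Aware Fisher Consistency (FAFC)} to decide when separate relaxation is valid. For two classes and two groups, they characterized FAFC by three conditions on derivatives at the origin, and they proved a calibration inequality. Their characterization assumes differentiability and strict convexity. Both results also assume \emph{well-posedness}, meaning that the conditional surrogate risk is bounded below, and the authors single this out as a key limitation. For the logistic pair, there are distributions on which well-posedness fails for every positive multiplier.

The general theory of surrogates does not supply the missing cases. The derivative tests of \citet{bartlett} and \citet{scott} are binary. \citet{tewari} and \citet{ramaswamy} give multiclass conditions on the geometry of the whole set of loss vectors. \citet{wang} give a sufficient derivative condition for symmetric losses and the 0--1 target. For strongly convex differentiable losses, \citet{khurana} characterize the existence of some consistent decision rule, through a condition at every score. \citet{pires} reduce multiclass calibration functions to binary ones for certain symmetric families. A fairness-aware surrogate is in general neither symmetric nor bounded below, and it may not be convex. Two questions remain.
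\begin{enumerate}[label=\textbf{Q\arabic*.}]
\item \textbf{(Consistency):} What replaces the conditions at the origin when there are more classes, or when the loss is nonsmooth, nonconvex or ill posed?
\item \textbf{(Calibration):} Do the same derivatives control the excess risk, for all values of the multipliers?
\end{enumerate}

Both answers come from the set of scores at which two classes tie for first place. With two classes this set is the origin. With three or more it has positive dimension, which makes consistency much more restrictive. The contributions are as follows.
\begin{itemize}
\item \textbf{Characterizations of FAFC.} Theorem~\ref{thm:main} characterizes FAFC for convex conditional risks and arbitrary target costs. It needs no differentiability, strict convexity or symmetry. Theorem~\ref{thm:pen} characterizes FAFC under score penalties for smooth losses, and needs neither convexity nor well-posedness. For two classes, both reduce to the conditions of \citet{song}.
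\item \textbf{A calibration inequality from ties.} Theorem~\ref{thm:cal} bounds the excess fairness-aware risk linearly by the slope of the conditional surrogate risk. The ties determine the best constant within a factor $K-1$. Under the identity (N) of Section~\ref{sec:pen}, the bound has no such factor.
\item \textbf{Consequences for common surrogates.} We determine all convex losses that are compatible with a covariance penalty at every multiplier, after a quadratic score penalty. For $K\ge3$, cross-entropy with a penalty on predicted probabilities is never FAFC, and neither is the exponential loss with a covariance penalty. We also show that penalizing scores repairs an ill-posed objective, whereas penalizing parameters need not.
\end{itemize}

\section{Preliminaries}

\subsection{Fairness-Aware Classification}

Let $X$ be a feature, $Y\in[K]=\{1,\dots,K\}$ a label, and $A$ a sensitive attribute with finitely many values, at least two of which have positive probability. Write $Z=(Y,A)$. Let $\cP$ be the simplex of distributions of $Z$, and let $p(x)\in\cP$ be the law of $Z$ given $X=x$. The attribute-aware setting is the case in which $A$ is a coordinate of $X$.

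Predicting class $j$ on outcome $z=(y,a)$ costs
\[
\Uf(z,j)=U(y,j)+w_j(z).
\]
Here $U$ is a classification cost, and the arbitrary vector $w(z)\in\R^K$ carries the fairness multipliers. With $\pi$ denoting marginal probabilities, DP and equalized odds correspond respectively to
\begin{equation}\label{eq:w}
w_j(y,a)=\sum_{a'}\lambda_{ja'}\Big(\frac{\one\{a=a'\}}{\pi_{a'}}-1\Big),\qquad
w_j(y,a)=\sum_{a'}\lambda_{jya'}\Big(\frac{\one\{a=a'\}}{\pi_{ya'}}-\frac1{\pi_y}\Big).
\end{equation}
EO keeps only the terms of the second expression with $j=y$. As in \citet{song}, the multipliers and the marginals are treated as given constants.

Define the \emph{discriminants} and the \emph{conditional excess risks} by
\[
D_j(p)=-\sum_z p_z\Uf(z,j),\qquad \Delta_j(p)=\max_iD_i(p)-D_j(p).
\]
Class $j$ is \emph{Bayes} at $p$ if $\Delta_j(p)=0$.

\subsection{Surrogate Losses}

Scores lie in $V=\{t\in\R^K:\sum_jt_j=0\}$, and gradients are taken within $V$. Put
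\[
\tp(t)=\arg\max_jt_j,\qquad T_j=\{t\in V:j\in\tp(t)\},\qquad T_I=\bigcup_{j\in I}T_j .
\]
A measurable score function $f$ predicts a measurable selection $\hat Y\in\tp(f(X))$. Its excess fairness-aware risk is $\Ef(f)=\E\,\Delta_{\hat Y}(p(X))$.

A surrogate loss is a measurable real function $\Lf(z,t)$. Its conditional risk, optimal conditional risk and excess risk are
\begin{gather*}
C(p,t)=\sum_zp_z\Lf(z,t),\qquad C^*(p)=\inf_{t\in V}C(p,t),\\
\mathcal E_L(f)=\E\big[C(p(X),f(X))-C^*(p(X))\big].
\end{gather*}
We write $C'(p,t;v)=\lim_{s\downarrow0}[C(p,t+sv)-C(p,t)]/s$, and likewise for other functions of the score. If $C(p,\cdot)$ is convex, this limit exists and is sublinear in $v$. It is affine in $p$. A function on $V$ is \emph{coercive} if it tends to $+\infty$ as $\|t\|\to\infty$.

\subsection{The Binary Characterization}\label{sec:binary}

For $K=2$, identify classes $1,2$ with the labels $+1,-1$, write $t=(u,-u)$, and put $D=D_1-D_2$. \citet{song} take $A\in\{-1,1\}$, costs $\alpha,\bar\alpha\in(0,1)$ and $\lambda>0$, and study
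\begin{align*}
D&=\eta-\alpha-\omega(\bar\eta-\bar\alpha),\\
C&=\eta L_1(u)+(1-\eta)L_{-1}(u)-\omega\big[\bar\eta\bar L_1(u)+(1-\bar\eta)\bar L_{-1}(u)\big],
\end{align*}
where $\eta=p(Y=1)$. For DP, $\bar\eta=p(A=1)$ and $\omega=\lambda$. For EO, $\bar\eta=p(A=1\mid Y=1)$ and $\omega=r\eta$, with $r=\lambda/\mathbb P(Y=1)$. Set
\[
\delta=L_1'(0)-L_{-1}'(0),\qquad \nu=\alpha L_1'(0)+(1-\alpha)L_{-1}'(0),
\]
and define $\bar\delta,\bar\nu$ in the same way from $\bar L$ and $\bar\alpha$. Their main theorem reads as follows, with FAFC as in Definition~\ref{def:fafc} below.

\begin{theorem}[\citealp{song}]\label{thm:song}
Let the four partial losses be convex and differentiable at $0$. Let $C$ be strictly convex and bounded below in $u$ for all $(\eta,\bar\eta)$ in a domain containing a neighborhood of $(\alpha,\bar\alpha)$. Then FAFC holds on that domain if and only if
\[
\text{(DP)}\ \ \delta=\bar\delta<0,\ \ \nu=\lambda\bar\nu;\qquad\quad
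\text{(EO)}\ \ \delta-r\bar\nu=\bar\delta<0,\ \ \nu=r\alpha\bar\nu .
\]
\end{theorem}

\section{Fisher Consistency for Multiclass Fairness-Aware Classification}

This section first treats convex conditional risks and then drops convexity and well-posedness. The proofs are in the Appendix.

\subsection{Convex Conditional Risks}

\begin{definition}[FAFC]\label{def:fafc}
$\Lf$ is \emph{FAFC on} $\cK\subseteq\cP$ if every $p\in\cK$ satisfies $C^*(p)>-\infty$ and
\[
\inf_{t\in T_j}C(p,t)>C^*(p)\qquad\text{whenever }\Delta_j(p)>0 .
\]
\end{definition}

For $K=2$ this is the definition of \citet{song}. If $C(p,\cdot)$ is continuous and coercive, the requirement at $p$ says exactly that every top class of every minimizer is Bayes.

\begin{definition}[Ties]
A \emph{tie} is a triple $(t,i,j)$ with $i\ne j$ and $i,j\in\tp(t)$. It is \emph{active} on $\cK$ if $t$ minimizes $C(p,\cdot)$ for some $p\in\cK$.
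\end{definition}

\begin{theorem}[Characterization of FAFC]\label{thm:main}
Let $\cK\subseteq\cP$ be convex, and let each class be the only Bayes class at some point of $\cK$. Let $C(p,\cdot)$ be convex and bounded below for every $p\in\cK$. Assume either that $\cK$ is relatively open or that all these functions are coercive. Then $\Lf$ is FAFC on $\cK$ if and only if both of the following hold.
\begin{itemize}[leftmargin=3.2em]
\item[(F1)] For each class $j$, there is a $p\in\cK$ whose only Bayes class is $j$ and for which $C(p,\cdot)$ has a minimizer in $T_j$.
\item[(F2)] For every tie $(t,i,j)$, finite set $P\subseteq\cK$ and $\epsilon>0$, there is a $v\in V$ with
\[
C'(p,t;v)\le D_j(p)-D_i(p)+\epsilon\qquad\text{for all }p\in P .
\]
\end{itemize}
If $\cK$ is relatively open, then (F2) is equivalent to the following condition.
\begin{itemize}[leftmargin=3.2em]
\item[(F2$'$)] For every active tie $(t,i,j)$, there are $v_n\in V$ with $C'(p,t;v_n)\to D_j(p)-D_i(p)$ for all $p\in\cK$.
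\end{itemize}
If the losses are differentiable at $t$, the sequence $v_n$ can be taken constant.
\end{theorem}

These conditions can be read from the partial losses. When $\cK=\cP$, it is enough in (F2) to take for $P$ the point masses. When $\cK$ is relatively open and of full dimension and the losses are differentiable, (F2$'$) says that at each active tie the linear system
\begin{equation}\label{eq:system}
\langle\nabla\Lf(z,t),v\rangle=\Uf(z,i)-\Uf(z,j)\qquad\text{for all }z
\end{equation}
has a solution $v$. In words, one infinitesimal move of the score must reproduce, for every outcome at once, the cost of changing the decision from $j$ to $i$. Condition (F1) fixes the orientation.

With two classes, the domain need not be convex or open, and coercivity is not needed.

\begin{corollary}\label{cor:binary}
Let $K=2$, and let $C(p,\cdot)$ be convex and bounded below for $p\in\cK$. Suppose that $D$ is not identically zero on $\cK$, and that $\cK$ contains a neighborhood, relative to its affine hull, of a zero of $D$. Then $\Lf$ is FAFC on $\cK$ if and only if there is a $\kappa>0$ such that, for every $p\in\cK$, the function $C(p,\cdot)$ is differentiable at $u=0$ with derivative $-\kappa D(p)$.
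\end{corollary}

\begin{remark}[Connection to the binary theory]
In the setting of Section~\ref{sec:binary}, the derivative at the origin is
\begin{align*}
\text{(DP)}\quad&\nu-\lambda\bar\nu+\delta(\eta-\alpha)-\lambda\bar\delta(\bar\eta-\bar\alpha),\\
\text{(EO)}\quad&\nu-r\alpha\bar\nu+(\delta-r\bar\nu)(\eta-\alpha)-r\bar\delta\eta(\bar\eta-\bar\alpha).
\end{align*}
Comparing coefficients with $-\kappa D$ gives Theorem~\ref{thm:song}. Thus strictness of the convexity, and convexity of the individual partial losses, can be dropped from that theorem. Differentiability of the conditional risk at $0$ is a consequence of FAFC, as \citet{bartlett} found for margin losses.
\end{remark}

\subsection{Nonconvex and Ill-Posed Conditional Risks}\label{sec:pen}

The natural direction to try in \eqref{eq:system} is the normal $e_i-e_j$ to the hyperplane $\{t_i=t_j\}$. We say that the \emph{normal identity} holds at a tie $(t,i,j)$, on a domain $\cK$, if for some $\kappa_{ij}(t)>0$,
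\begin{equation}
C'(p,t;e_i-e_j)=-\kappa_{ij}(t)\,[D_i(p)-D_j(p)]\qquad\text{for all }p\in\cK.\tag{N}
\end{equation}
FAFC alone does not force (N). Let $\bar U(z)$ be the projection of $\Uf(z,\cdot)$ onto $V$, and let $H$ be symmetric and positive definite on $V$. The loss $\frac12\langle t+\bar U(z),H(t+\bar U(z))\rangle$ is FAFC, and \eqref{eq:system} is solved by the oblique direction $H^{-1}(e_i-e_j)$.

The merit of (N) is that it survives regularization. A differentiable permutation-invariant function has zero derivative along $e_i-e_j$ wherever $t_i=t_j$. Adding it to the loss therefore changes neither (N) nor $\kappa_{ij}$. We call such a function $\Omega:V\to\R$ a \emph{$\mu$-penalty} if it is also $\mu$-strongly convex in the Euclidean norm. The basic example is $\frac\mu2\|t\|_2^2$, which has been used for other purposes under the name logit squeezing \citep{kannan}.

Call the target \emph{nondegenerate} if all classes are Bayes at some $p_0$ of full support and the functions $D_j-D_K$, $j<K$, are linearly independent on $\cP$. This holds in Section~\ref{sec:binary}. It also holds for the 0--1 cost with any multipliers in \eqref{eq:w}. Indeed, $w$ has mean zero under $p(y,a)=\eta_y\pi_a$ in the first case and under $p(y,a)=\eta_y\pi_{ya}/\pi_y$ in the second, so that $D_j=\eta_j-1$ at these posteriors.

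\begin{theorem}[FAFC without convexity or well-posedness]\label{thm:pen}
Let the target be nondegenerate, and let each $\Lf(z,\cdot)$ have a Lipschitz gradient. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There is a $\mu>0$ such that $\Lf+\Omega$ is FAFC on all of $\cP$ for every $\mu$-penalty $\Omega$.
\item The identity (N) holds on $\cP$ at every tie in some neighborhood of the origin.
\end{enumerate}
\end{theorem}

For $K=2$, condition (b) is again the condition of Theorem~\ref{thm:song}. That condition therefore keeps an exact meaning past the well-posedness threshold. The penalty does not have to tend to zero, since it changes the optimal score and leaves the optimal decision intact.

\section{Calibration Inequality for Multiclass Fairness-Aware Classification}

In this section $C(p,\cdot)$ is convex for every $p\in\cK$, with any penalty included in $\Lf$. Define the \emph{slope}
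\[
S(p,t)=\max\{-C'(p,t;v):v\in V,\ \|v\|_\infty\le1\}.
\]
It is finite even when $C^*(p)=-\infty$, it vanishes exactly at minimizers, and it is at most $\|\nabla C(p,t)\|_1$ for differentiable losses. We compare two constants in $[0,\infty]$.
\begin{itemize}
\item $R^*$ is the infimum of the $R\ge0$ such that $\Delta_j(p)\le R\,S(p,t)$ for all $p\in\cK$, $t\in V$ and $j\in\tp(t)$.
\item $\Rt$ is the infimum of the $R\ge0$ such that every tie $(t,i,j)$ admits a $v\in V$ with $\|v\|_\infty\le R$ and $C'(p,t;v)\le D_j(p)-D_i(p)$ for all $p\in\cK$.
\end{itemize}
Thus $\Rt$ measures the length of the directions in (F2).

\begin{theorem}[Calibration]\label{thm:cal}
Let $C(p,\cdot)$ be convex for every $p\in\cK$.
\begin{enumerate}
\item If $R^*<\infty$ and $p(X)\in\cK$ almost surely, then every $f$ satisfies
\begin{equation}\label{eq:linear}
\Ef(f)\le R^*\,\E\,S(p(X),f(X)).
\end{equation}
If in addition $C^*>-\infty$ and $C(p,t+v)\le C(p,t)+C'(p,t;v)+\frac\beta2\|v\|_\infty^2$ on $\cK$, then
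\begin{equation}\label{eq:sqrt}
\Ef(f)\le R^*\sqrt{2\beta\,\mathcal E_L(f)} .
\end{equation}
\item If the hypotheses of Theorem~\ref{thm:main} hold and $\Lf$ is FAFC on $\cK$, then
\[
\Rt\le R^*\le(K-1)\Rt .
\]
\item If (N) holds at every tie with $\kappa_{ij}(t)\ge\kappa>0$, then $R^*\le1/\kappa$. Here $\cK$ is arbitrary, and $C(p,\cdot)$ need not be bounded below.
\end{enumerate}
\end{theorem}

The substance lies in Parts 2 and 3, which turn information at ties into a bound at every score. \citet{nitanda} used the $L^1$ norm of a functional gradient to bound the empirical margin error of the logistic loss. In contrast, \eqref{eq:linear} bounds the excess over the Bayes risk.

\begin{remark}[Sharpness]
The constant in Part 3 cannot be improved for any $K$. Take a differentiable loss with $\kappa_{ij}\equiv\kappa$, and a posterior whose discriminant vector is a constant plus $\epsilon(e_1-e_2)$, with $\epsilon>0$. Then $S(p,0)=2\kappa\epsilon=\kappa\Delta_2(p)$.
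\end{remark}

\section{Application to Fairness-Aware Classification}

\subsection{Covariance Penalties}

The relaxation of \citet{zafar} is linear in the score. With a score penalty, its multiclass form is
\begin{equation}\label{eq:cov}
\Lf(z,t)=L(y,t)+\langle w(z),t\rangle+\tfrac\mu2\|t\|_2^2 .
\end{equation}

\begin{proposition}\label{prop:cov}
Fix $\mu>0$ and convex losses $L(y,\cdot)$. The loss \eqref{eq:cov} is FAFC on $\cP$ for all DP multipliers if and only if
\begin{equation}\label{eq:covcond}
L'(y,t;e_i-e_j)=U(y,i)-U(y,j)\qquad\text{for every $y$ and every tie }(t,i,j).
\end{equation}
In that case it is FAFC on $\cP$, with $R^*\le1$, for every weight function $w$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:covcond} gives (N) with $\kappa_{ij}\equiv1$, so $R^*\le1$ by Theorem~\ref{thm:cal}. The conditional risk is coercive and its minimizer has slope zero, so FAFC follows.

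Conversely, fix $y$, a group $a$ with $0<\pi_a<1$, a tie $(t,i,j)$, and a subgradient $\xi$ of $L(y,\cdot)$ at $t$. By \eqref{eq:w} we can choose DP multipliers with $w(y,a)=-\xi-\mu t$. Then $t$ minimizes the conditional risk of the point mass at $(y,a)$, so both $i$ and $j$ are Bayes there. Hence $U(y,i)-U(y,j)=w_j(y,a)-w_i(y,a)=\xi_i-\xi_j$. Maximizing over $\xi$ gives \eqref{eq:covcond}.
\end{proof}

For $U\ge0$, the hinge loss $\sum_lU(y,l)(1+t_l)_+$ of \citet{lee} satisfies \eqref{eq:covcond}, because top scores are nonnegative. For the 0--1 cost, so does the cross-entropy $\log\sum_le^{t_l}-t_y$. Its Hessian form at $v$ is a variance of the coordinates of $v$, and is thus at most $\|v\|_\infty^2$. Hence \eqref{eq:sqrt} holds with $\beta=1+K\mu$.

Likewise, the binary logistic pair of \citet{song} plus $\frac\mu2\|t\|_2^2$ has $\kappa=1$ and $\beta=\frac14+2\mu$. Therefore
\[
\Ef(f)\le\sqrt{(\tfrac12+4\mu)\,\mathcal E_L(f)}\qquad\text{for every $\lambda$ and every distribution.}
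\]
Their bound is the case $\mu=0$, which is available below a distribution-dependent threshold on $\lambda$. These two logistic examples have a Bregman structure, for which quadratic bounds are also known by other means \citep{nowak}. Theorem~\ref{thm:cal} does not require that structure.

\subsection{Symmetric Loss Pairs}

Take the 0--1 cost and
\begin{equation}\label{eq:pair}
\Lf(z,t)=L_y(t)+\sum_jw_j(z)g_j(t),
\end{equation}
where $g_j$ relaxes the indicator of predicting $j$. Assume that $L,g:V\to\R^K$ are continuously differentiable and commute with permutations of the coordinates. At a tie $(t,i,j)$, put
\[
k=-L_i'(t;e_i-e_j),\qquad \bar k=g_i'(t;e_i-e_j).
\]
Exchanging coordinates $i$ and $j$ fixes $t$ and reverses $e_i-e_j$. It follows that
\begin{equation}\label{eq:kk}
\Lf'(z,t;e_i-e_j)=-k\,[\one\{y=i\}-\one\{y=j\}]+\bar k\,[w_i(z)-w_j(z)].
\end{equation}
So $k=\bar k>0$ implies (N). The equality $k=\bar k$ is automatic for $g=-L$. For example, the cost-sensitive loss of \citet{zhang} is cross-entropy with $g=-L$, plus a multiple of the permutation-invariant function $\sum_jL_j$. The next result shows that equality is necessary on a continuum of ties, even for two groups and one fixed multiplier.

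\begin{proposition}\label{prop:rigid}
Consider DP with two groups, so that $w(y,a)=(\one\{a=1\}-\pi_1)\Lambda$, and let $\Lambda\in V\setminus\{0\}$. Let $p_0(y,a)=\pi_a/K$. Suppose that, on a neighborhood of $p_0$, the loss \eqref{eq:pair} is FAFC and every stationary point of $C(p,\cdot)$ is a minimizer. Then $k=\bar k$ at every tie in some neighborhood of the origin.
\end{proposition}

\begin{proof}
Consider posteriors under which $Y$ and $A$ are independent, $Y$ has law $\eta$, and $A=1$ has probability $\pi_1+\theta$. For these,
\[
C=\langle\eta,L(t)\rangle+\theta\langle\Lambda,g(t)\rangle,\qquad D_j=\eta_j-1-\theta\Lambda_j .
\]
The affine map $\eta\mapsto\sum_y\eta_y\nabla L_y(0)$ vanishes at the uniform law, by symmetry. By FAFC it vanishes at no other nearby $\eta$. It is therefore a bijection from $\{\sum_y\eta_y=1\}$ onto $V$. By continuity, for all sufficiently small $t$ and $\theta$ there is an $\eta$ near the uniform law for which $t$ is stationary, and hence a minimizer.

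Let $(t,i,j)$ be a tie with $t$ small. After permuting it, we may assume $\Lambda_i\ne\Lambda_j$. Take a small $\theta\ne0$ and the corresponding $\eta$. Stationarity and \eqref{eq:kk} give $k(\eta_i-\eta_j)=\bar k\,\theta(\Lambda_i-\Lambda_j)$. FAFC gives $\eta_i-\eta_j=\theta(\Lambda_i-\Lambda_j)\ne0$. Thus $k=\bar k$.
\end{proof}

\begin{corollary}\label{cor:fail}
Let $K\ge3$, and let $w$ and $p_0$ be as in Proposition~\ref{prop:rigid}. For every scale $\gamma>0$, neither of the following pairs is FAFC on any neighborhood of $p_0$:
\begin{enumerate}[label=(\roman*)]
\item cross-entropy, with $g=\gamma\,\mathrm{softmax}$;
\item $L_y(t)=\phi(t_y)$ for a differentiable strictly convex $\phi$, such as $\phi(s)=e^{-s}$, with $g(t)=\gamma t$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (ii) the conditional risk is convex. In (i) it is a convex function of $q=\mathrm{softmax}(t)$, and softmax is a diffeomorphism from $V$ onto the open simplex. So stationary points are minimizers in both cases.

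For $m\ge0$, consider the tie with $t_1=t_2=m$ and all other coordinates equal to $-2m/(K-2)$. In (i), $k=1$, while $\bar k=\gamma q_1=\gamma/(2+(K-2)e^{-mK/(K-2)})$ is strictly increasing in $m$. In (ii), $\bar k=\gamma$, while $k=-\phi'(m)$ is strictly decreasing. In neither case is $k=\bar k$ for all small $m$.
\end{proof}

Both pairs satisfy (N) at the origin for a suitable scale: $\gamma=K$ in (i), and $\gamma=-\phi'(0)$ in (ii) when this is positive. The conditions of Theorem~\ref{thm:song}, imposed only at the origin, are therefore not sufficient for $K\ge3$.

\subsection{A Surrogate Loss-Based Algorithm for All Multipliers}

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a bounded measurable kernel. Let $\mathcal H_V$ consist of the $V$-valued functions with coordinates in $\mathcal H$. Given an i.i.d.\ sample $(X_m,Z_m)_{m\le n}$, proceed as follows.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=4.5em]
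\item Choose a loss with $\ell$-Lipschitz gradients that satisfies (N) on $\cP$ at every tie, with $\kappa_{ij}\ge\kappa>0$.
\item Fix $\mu>\ell$ and set $\tilde L=\Lf+\frac\mu2\|t\|_2^2$. If the loss is convex, any $\mu>0$ will do.
\item Return the minimizer $\hat f_n$ over $\mathcal H_V$ of $\hat J(f)=\frac1n\sum_m\tilde L(Z_m,f(X_m))+\frac{\tau_n}2\|f\|_{\mathcal H}^2$.
\end{enumerate}

\begin{proposition}
If $\mathcal H$ is dense in $L^2(P_X)$, $\tau_n\to0$ and $n\tau_n^2\to\infty$, then $\E\,\Ef(\hat f_n)\to0$.
\end{proposition}

\begin{proof}
We use the standard stability argument for kernel methods \citep{steinwart}. Each $\tilde L(z,\cdot)$ is strongly convex and has a Lipschitz gradient. Let $\mathcal R(f)=\E\tilde L(Z,f(X))$, and let $f_n$ minimize $J=\mathcal R+\frac{\tau_n}2\|\cdot\|_{\mathcal H}^2$ over $\mathcal H_V$.

Since $\mathcal R(f_n)\le\mathcal R(0)$, strong convexity bounds $\E\|f_n(X)\|_2^2$ uniformly in $n$. Hence $\nabla\hat J(f_n)=\nabla\hat J(f_n)-\nabla J(f_n)$ is an average of $n$ independent centered terms with bounded second moments. As $\hat J$ is $\tau_n$-strongly convex,
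\[
\E\|\hat f_n-f_n\|_{\mathcal H}^2\le\tau_n^{-2}\,\E\|\nabla\hat J(f_n)\|_{\mathcal H}^2=O\big(1/(n\tau_n^2)\big).
\]
The gradient of $J$ is Lipschitz uniformly in $n$ and vanishes at $f_n$, so $\E\mathcal R(\hat f_n)\le J(f_n)+o(1)$. Also $J(f_n)\to\inf_{\mathcal H_V}\mathcal R$.

The pointwise minimizer of the conditional $\tilde L$-risk is continuous in $p$, so it is a bounded measurable function of $x$. Since $\mathcal R$ is continuous on $L^2(P_X)$, density shows that $\inf_{\mathcal H_V}\mathcal R$ is the infimum over all measurable scores. The expected excess $\tilde L$-risk thus tends to zero. Parts 1 and 3 of Theorem~\ref{thm:cal} and Jensen's inequality finish the proof.
\end{proof}

\begin{example}[Step 2 cannot be omitted]
Fix any $\lambda>0$. Take binary DP with $\alpha=\bar\alpha=\frac12$, the logistic pair $\log(1+e^{-yu})+\lambda au/2$, and the kernel $e^{-(x-x')^2}$. With probability $\epsilon$, let $X=0$, $Y=-1$ and $A$ be uniform. Otherwise let $(X,Y,A)$ equal $(1,1,-1)$ or $(2,1,1)$ with equal probability. Then $D=-\frac12$ at $x=0$.

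Let the real-valued $\hat f$ minimize the empirical risk plus $\frac\tau2\|f\|_{\mathcal H}^2$. With $\sigma<1$ denoting the logistic function, stationarity gives
\begin{align*}
\tau\hat f(0)&=\frac1n\sum_m\Big[\one\{Y_m=1\}-\sigma(\hat f(X_m))-\frac{\lambda A_m}2\Big]e^{-X_m^2}\\
&\ge\frac1n\sum_m\Big[\one\{Y_m=1\}-1-\frac{\lambda A_m}2\Big]e^{-X_m^2}.
\end{align*}
The last average converges almost surely to $\frac14(1-\epsilon)\lambda(e^{-1}-e^{-4})-\epsilon$, which is positive for small $\epsilon$. So, almost surely, $\Ef(\hat f)\ge\epsilon/2$ for all large $n$ and all $\tau>0$ simultaneously.
\end{example}

\section{Conclusion}

Derivatives at ties govern both the consistency and the calibration of fairness-aware surrogates, for any number of classes and groups. The binary conditions of \citet{song} are the case in which there is only one tied score. When the required direction is normal to the ties, a fixed score penalty removes the well-posedness restriction without changing the optimal decision.

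The results have limits. For $K\ge3$, Theorem~\ref{thm:main} does not cover boundary posteriors at which the conditional risk is not coercive; there Theorem~\ref{thm:cal} gives only a sufficient condition. Theorem~\ref{thm:pen} concerns penalized losses and does not characterize unpenalized nonconvex ones. Finally, the target throughout is the regularized risk at given multipliers, so estimating the multipliers and the marginals requires a separate analysis.

\section{Appendix}

The proofs use three lemmas, which are collected in Section~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We use an intermediate property.
\begin{itemize}[leftmargin=3.2em]
\item[(T)] If $(t,i,j)$ is a tie, $p\in\cK$, and $t$ minimizes $C(p,\cdot)$, then $D_i(p)=D_j(p)$.
\end{itemize}

\emph{Step 1: (T) is equivalent to (F2).}
Fix a tie and put
\begin{equation}\label{eq:h}
h(p,v)=C'(p,t;v)+D_i(p)-D_j(p).
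\end{equation}
Assume (T). If $t$ minimizes $C(p,\cdot)$, then $h(p,0)=0$. Otherwise there is a descent direction, and $\inf_vh(p,v)=-\infty$ by homogeneity. Lemma~\ref{lem:minimax} with $B=V$ gives (F2).

Conversely, if $t$ minimizes $C(p,\cdot)$, then $C'(p,t;\cdot)\ge0$. So (F2) with $P=\{p\}$ gives $D_i(p)\le D_j(p)$. Exchanging $i$ and $j$ gives (T).

\emph{Step 2: for relatively open $\cK$, both are equivalent to (F2$'$).}
The last argument also shows that (F2$'$) implies (T). Assume (T) and (F2), and let the tie be active, with $t$ minimizing $C(p^*,\cdot)$. Choose a basis $(b_m)$ of the direction space of $\cK$ so small that $P=\{p^*\pm b_m\}\subseteq\cK$. By (F2), there are $v_n$ with $h(\cdot,v_n)\le1/n$ on $P$. By (T), $h(p^*,v_n)\ge0$. Since
\[
h(p^*+b_m,v_n)+h(p^*-b_m,v_n)=2h(p^*,v_n)\ge0,
\]
we get $|h(\cdot,v_n)|\le1/n$ on $P$. The set $P$ affinely spans $\cK$, so $h(p,v_n)\to0$ for every $p\in\cK$. This is (F2$'$). If the losses are differentiable at $t$, the functions $C'(\cdot,t;v)$, $v\in V$, form a finite-dimensional linear space. This space is closed, so it contains the limit.

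\emph{Step 3: each side of the theorem implies coercivity.}
Only the relatively open case needs an argument. Suppose that $C(p,\cdot)$ is not coercive for some $p\in\cK$. Then there is a $d\in V\setminus\{0\}$ such that $s\mapsto C(p,t+sd)$ is nonincreasing for every $t$ \citep[Theorems 8.4, 8.6 and 8.7]{rock}. Given $q\in\cK$, write $p=\theta q+(1-\theta)q'$ with $q'\in\cK$ and $\theta\in(0,1)$. For $s\ge0$,
\[
\theta\,C(q,t+sd)\le C(p,t)-(1-\theta)C^*(q')<\infty .
\]
A convex function that is bounded above on $[0,\infty)$ is nonincreasing. Hence $s\mapsto C(q,t+sd)$ is nonincreasing for all $q\in\cK$ and all $t$.

Since $d$ is nonzero and sums to zero, there is a class $j\notin\tp(d)$. Every ray $t+sd$ eventually leaves $T_j$. Therefore $\min_{l\ne j}\inf_{T_l}C(q,\cdot)=C^*(q)$ for every $q$, and FAFC fails at any $q$ whose only Bayes class is $j$.

Next suppose that (F1) holds, and start the ray at the minimizer that it provides for class $j$. The whole ray consists of minimizers. Being connected, it meets $T_j\cap T_{[K]\setminus\{j\}}$, so (T) fails. Thus FAFC implies coercivity on $\cK$, and so do (F1) and (T) together.

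\emph{Step 4: necessity.}
Under FAFC, minimizers exist by Step 3, and all their top classes are Bayes. This gives (F1) and (T), and hence (F2).

\emph{Step 5: sufficiency.}
Assume (F1) and (F2), so that (T) and coercivity hold. Fix $p\in\cK$, let $I$ be its set of Bayes classes, and suppose that $C(p,\cdot)$ has a minimizer in $T_{[K]\setminus I}$. Choose $j\in I$, and let $p^j$ be the posterior given by (F1).

Apply Lemma~\ref{lem:cross} to $C(p^j,\cdot)$ and $C(p,\cdot)$, with the sets $T_j$ and $T_{[K]\setminus\{j\}}$. For some $p_\theta=(1-\theta)p^j+\theta p$, a minimizer of $C(p_\theta,\cdot)$ has both $j$ and another class on top. If $\theta<1$, then $j$ is the only Bayes class at $p_\theta$, which contradicts (T). So $\theta=1$, and $C(p,\cdot)$ has a minimizer in $T_j\subseteq T_I$.

The convex set of minimizers of $C(p,\cdot)$ now meets both of the closed sets $T_I$ and $T_{[K]\setminus I}$, which cover $V$. It therefore meets their intersection. This contradicts (T). Hence every top class of every minimizer is Bayes, and coercivity gives FAFC.
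\end{proof}

\subsection{Proof of Corollary~\ref{cor:binary}}

\begin{proof}
Let $\Phi_-(p)\le\Phi_+(p)$ be the left and right derivatives at $u=0$, for $p\in\cK$. Both extend to affine functions on the affine hull of $\cK$. By convexity, $\inf_{u\le0}C(p,u)>C^*(p)$ if and only if $\Phi_+(p)<0$. Similarly, $\inf_{u\ge0}C(p,u)>C^*(p)$ if and only if $\Phi_-(p)>0$. So FAFC means that $\Phi_+<0$ wherever $D>0$ and $\Phi_->0$ wherever $D<0$. This proves sufficiency.

For necessity, work in the given neighborhood. On $\{D=0\}$, continuity gives $\Phi_+\le0\le\Phi_-$, so both derivatives vanish. Hence $\Phi_\pm=-\kappa_\pm D$ on the whole affine hull, with $\kappa_\pm>0$. Since $\Phi_-\le\Phi_+$ at points with either sign of $D$, we have $\kappa_+=\kappa_-$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pen}}

\begin{proof}
Let $\ell$ be a common Lipschitz constant of the gradients, and let $M=\max_z\|\nabla\Lf(z,0)\|_2$. By symmetry, every penalty has $\nabla\Omega(0)=0$. So if $\Omega$ is a $\mu$-penalty with $\mu>\ell$, then $C(p,\cdot)+\Omega$ is $(\mu-\ell)$-strongly convex, and its unique minimizer satisfies
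\begin{equation}\label{eq:small}
\|t\|_2\le M/(\mu-\ell).
\end{equation}

\emph{Sufficiency of (b).}
Take $\mu$ so large that (N) holds at all ties with $\|t\|_\infty\le M/(\mu-\ell)$. Adding $\Omega$ preserves (N). Apply Lemma~\ref{lem:pool} to the penalized loss at its minimizer, with $\xi=0$. It shows that all top classes are Bayes, which gives FAFC.

\emph{Necessity of (b).}
Statement (a) remains true when $\mu$ is increased, so assume $\mu>\ell$. Let $G_t(p)=\nabla C(p,t)$, viewed as an affine map from the affine hull of $\cP$ to $V$.

Suppose that $j$ is the only Bayes class at $p$. For $s\ge\mu$, let $t_s$ minimize $C(p,\cdot)+\frac s2\|\cdot\|_2^2$. FAFC gives $-\nabla C(p,t_s)=st_s\in T_j$, and $t_s\to0$ as $s\to\infty$ by \eqref{eq:small}. Since $T_j$ is closed,
\begin{equation}\label{eq:orient}
-G_0(p)\in T_j .
\end{equation}
By nondegeneracy, such posteriors accumulate at $p_0$ for every $j$. Hence $-G_0(p_0)\in\bigcap_jT_j=\{0\}$.

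If $p\in\cP$ and $G_0(p)=0$, then the origin is the penalized minimizer, so all classes are Bayes at $p$. The set of such posteriors has codimension $K-1$. Since $p_0$ is interior, $G_0$ has rank $K-1$, that is, it is onto $V$. Restrict to an affine subspace through $p_0$ on which $G_0$ is bijective. By continuity, for all small $t$ the map $G_t$ is onto, and $G_t(p_t)=-2\mu t$ for some $p_t$ of full support.

Fix such a small $t$, with $(t,i,j)$ a tie and $t_i=t_j$ the only equality among its coordinates. Let $\zeta$ be a smooth compactly supported function on $V$ that equals $1$ near $t$ and $0$ near the other points of the permutation orbit of $t$. For $b\in V$ with $b_i=b_j$, set
\[
\Omega_b(u)=\mu\|u\|_2^2+\frac12\sum_{\sigma}\zeta(\sigma u)\langle b,\sigma u\rangle ,
\]
where the sum is over all permutations of the coordinates. Near $t$, only the identity and the transposition of $i$ and $j$ contribute, so $\nabla\Omega_b(t)=2\mu t+b$. The Hessian of the sum is uniformly $O(\|b\|)$. Hence $\Omega_b$ is a $\mu$-penalty for small $b$.

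Now take $p$ near $p_t$ with $\langle G_t(p),e_i-e_j\rangle=0$, an equation that $p_t$ itself satisfies. Put $b=G_t(p_t)-G_t(p)$, so that $b$ is small and $b_i=b_j$. Then $t$ is stationary for $C(p,\cdot)+\Omega_b$, and so it is the minimizer. FAFC gives $D_i(p)=D_j(p)$.

The affine functions $\langle G_t(\cdot),e_i-e_j\rangle$ and $D_i-D_j$ are both nonconstant, and the second vanishes on an open piece of the zero set of the first. They are therefore proportional:
\[
\langle G_t(p),e_i-e_j\rangle=-\kappa_{ij}(t)[D_i(p)-D_j(p)]\qquad\text{for all }p .
\]
Scores with no further equalities are dense in $T_i\cap T_j$. By continuity of $t\mapsto G_t$, the identity extends to all ties near the origin, with $\kappa_{ij}$ continuous. Finally, \eqref{eq:orient} gives $\kappa_{ij}(0)\ge0$, and $\kappa_{ij}(0)\ne0$ because $G_0$ is onto. So $\kappa_{ij}>0$ near the origin.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cal}}

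\begin{proof}
\emph{Part 1.}
The slope is a countable supremum of difference quotients, so it is measurable. Integrating the inequality that defines $R^*$ gives \eqref{eq:linear}. Under the smoothness assumption, move from $t$ by $S(p,t)/\beta$ times a direction that attains the slope. This gives $C(p,t)-C^*(p)\ge S(p,t)^2/(2\beta)$. Jensen's inequality then yields \eqref{eq:sqrt}.

For the other parts, note that convexity gives $C(p,u)\ge C(p,t)-S(p,t)\|u-t\|_\infty$. Thus $t$ minimizes
\begin{equation}\label{eq:F1}
F_1(u)=C(p,u)+S(p,t)\|u-t\|_\infty .
\end{equation}

\emph{Part 2, lower bound.}
Let $R>R^*$ and $B=\{v\in V:\|v\|_\infty\le R\}$. Fix a tie, and let $h$ be as in \eqref{eq:h}. For every $p\in\cK$,
\[
\min_{v\in B}h(p,v)=-R\,S(p,t)+D_i(p)-D_j(p)\le-R\,S(p,t)+\Delta_j(p)\le0 .
\]
Lemma~\ref{lem:minimax} gives one $v\in B$ that works for all $p$. Hence $\Rt\le R$.

\emph{Part 2, upper bound.}
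Let $R>\Rt$, and fix $p$, $t$ and $j\in\tp(t)$ with $\Delta_j(p)>0$. Sort the discriminants. Between $D_j(p)$ and the largest one there are at most $K-1$ consecutive gaps. Splitting at the widest gives a set $I$ that contains the Bayes classes, omits $j$, and satisfies
\[
D_i(p)-D_l(p)\ge\Delta_j(p)/(K-1)\qquad\text{for all }i\in I,\ l\notin I .
\]
By Step 3 of the proof of Theorem~\ref{thm:main}, $F_0=C(p,\cdot)$ is coercive. By FAFC it has a minimizer in $T_I$. The coercive function $F_1$ has the minimizer $t\in T_{[K]\setminus I}$.

Lemma~\ref{lem:cross} gives $\theta\in[0,1]$ and a tie $(u,i,l)$, with $i\in I$ and $l\notin I$, such that $u$ minimizes $C(p,\cdot)+\theta S(p,t)\|\cdot-t\|_\infty$. By the triangle inequality, $S(p,u)\le S(p,t)$. Let $v$ be the direction supplied at this tie by the definition of $\Rt$. Then
\[
\frac{\Delta_j(p)}{K-1}\le D_i(p)-D_l(p)\le-C'(p,u;v)\le R\,S(p,u)\le R\,S(p,t).
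\]

\emph{Part 3.}
Apply the subdifferential sum rule \citep[Theorem 23.8]{rock} to \eqref{eq:F1}, extending $C(p,\cdot)$ by $+\infty$ outside $V$. It gives $\xi\in\R^K$ with $\|\xi\|_1\le S(p,t)$ and $C(p,u)\ge C(p,t)+\langle\xi,u-t\rangle$ on $V$. Lemma~\ref{lem:pool} then gives $\kappa\Delta_j(p)\le S(p,t)$.
\end{proof}

\subsection{Useful Lemmas}\label{sec:lemmas}

\subsubsection{A Common Direction}

\begin{lemma}\label{lem:minimax}
Let $\cK$ and $B\subseteq V$ be nonempty and convex. Let $h:\cK\times V\to\R$ be affine in $p$ and convex in $v$, with $\inf_{v\in B}h(p,v)\le0$ for every $p\in\cK$. Then for every finite $P\subseteq\cK$ and every $\epsilon>0$, some $v\in B$ has $h(\cdot,v)\le\epsilon$ on $P$. If $B$ is compact, some $v\in B$ has $h(\cdot,v)\le0$ on all of $\cK$.
\end{lemma}

\begin{proof}
We use the theorem of the alternative \citep[Theorem 21.1]{rock}: finitely many finite convex functions are either all negative at some point of a convex set, or have a convex combination that is nonnegative on that set. Apply it to $h(p,\cdot)-\epsilon$, $p\in P$. The second alternative would give a $\bar p$ in the convex hull of $P$ with $h(\bar p,\cdot)\ge\epsilon$ on $B$, which is excluded. If $B$ is compact, the closed sets $\{v\in B:h(p,v)\le\epsilon\}$, for $p\in\cK$ and $\epsilon>0$, have the finite intersection property, and so they have a common point.
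\end{proof}

\subsubsection{Minimizers Cross Ties}

\begin{lemma}\label{lem:cross}
Let $F_0,F_1:V\to\R$ be convex and coercive, and let $B_0,B_1$ be closed sets that cover $V$. Suppose that $F_0$ has a minimizer in $B_0$ and $F_1$ has a minimizer in $B_1$. Then for some $\theta\in[0,1]$, the function $F_\theta=(1-\theta)F_0+\theta F_1$ has a minimizer in $B_0\cap B_1$.
\end{lemma}

\begin{proof}
Each $F_\theta$ has a nonempty convex set of minimizers. Every such minimizer $u$ satisfies $\min\{F_0(u),F_1(u)\}\le\max\{F_0(0),F_1(0)\}$, so all of them lie in one bounded set. By joint continuity, the set of pairs $(\theta,u)$ with $u$ minimizing $F_\theta$ is compact.

Hence the two sets $\{\theta:F_\theta\text{ has a minimizer in }B_m\}$, $m=0,1$, are closed. They are nonempty and cover $[0,1]$, so they share a point $\theta$. The minimizers of this $F_\theta$ form a connected set that meets both $B_0$ and $B_1$. It therefore meets $B_0\cap B_1$.
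\end{proof}

\subsubsection{From Ties to All Scores}

The point $u$ in the next proof is the Euclidean projection of $t$ onto $T_i$. It is given by the pooling formula of isotonic regression \citep{barlow}.

\begin{lemma}\label{lem:pool}
Fix $p$, $t$ and $j\in\tp(t)$, and let $C(p,\cdot)$ be convex. Suppose that (N) holds for this $p$ at every tie $(u,i,l)$ with $\|u\|_\infty\le\|t\|_\infty$. Let $\xi\in\R^K$ satisfy $C(p,u)\ge C(p,t)+\langle\xi,u-t\rangle$ for all $u\in V$. Then $\kappa_0\Delta_j(p)\le\|\xi\|_1$, where $\kappa_0$ is one of the positive numbers $\kappa_{il}(u)$ at these ties.
\end{lemma}

\begin{proof}
We suppress $p$ and assume $\Delta_j>0$. Write $i\to l$ if, at one of the ties in the statement,
\begin{equation}\label{eq:arrow}
\kappa_{il}(u)(D_i-D_l)\le\xi_l-\xi_i .
\end{equation}

\emph{If $i\notin\tp(t)$, then $i\to l$ for some $l$ with $t_l>t_i$.}
By the intermediate value theorem, there is an $m\in(t_i,\max_lt_l)$ with $m-t_i=\sum_l(t_l-m)_+$. Put $c_l=(t_l-m)_+$ and
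\[
u=t+\sum_lc_l(e_i-e_l).
\]
Then $u_i=m$, and $u_l=\min\{t_l,m\}$ for $l\ne i$. So $\|u\|_\infty\le\|t\|_\infty$, and $(u,i,l)$ is a tie whenever $c_l>0$. Convexity, sublinearity of the directional derivative, and (N) give
\[
\sum_lc_l(\xi_i-\xi_l)\le C(u)-C(t)\le C'(u;u-t)\le-\sum_{l:\,c_l>0}c_l\,\kappa_{il}(u)(D_i-D_l).
\]
Hence \eqref{eq:arrow} holds for some $l$ with $c_l>0$. This $l$ has $t_l>m>t_i$.

\emph{If $i\in\tp(t)$ and $i\ne j$, then $i\to j$.}
Indeed, $\xi_i-\xi_j\le C'(t;e_i-e_j)=-\kappa_{ij}(t)(D_i-D_j)$.

Start from a Bayes class $i_0$ and apply the first claim until a top class is reached. If that class is not $j$, apply the second claim once. This gives a chain $i_0\to i_1\to\dots\to i_N=j$ of \emph{distinct} classes. Let $\kappa_0$ be the smallest coefficient used along it. For each link,
\[
\kappa_0(D_{i_s}-D_{i_{s+1}})\le(\xi_{i_{s+1}})_++(-\xi_{i_s})_+ .
\]
This is trivial if the left side is nonpositive, and it follows from \eqref{eq:arrow} otherwise. Sum over the links. The left side telescopes to $\kappa_0\Delta_j$. On the right, each class contributes its positive part at most once and its negative part at most once, so the total is at most $\|\xi\|_1$.
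\end{proof}

\end{document}
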